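# Spurious cross-correlation across all time-scales: the maximum and the sign of the DCCA coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Blythe proposed a test for power-law cross-correlation based on the joint law of the Detrended Cross-Correlation Analysis (DCCA) coefficients at a fixed number of window sizes. We ask what independent series look like when every window size is inspected. We consider independent linear processes of length $N$, with sub-Gaussian innovations, power-law spectra and Hurst exponents in $(0,1)$, detrended in non-overlapping windows. We prove that the largest normalized coefficient is $\sigma_g\sqrt{\log N}+\sigma_s\sqrt{\log\log N}+o_P(1)$ and occurs at a window size $N^{1/2+o_P(1)}$. For window sizes between $N^\theta$ and $N^{1-\theta}$, with $\theta>0$ fixed, we also find the logarithmic asymptotics of the probability that all coefficients are positive. It is a power of $\min(L,N/L)$ over a band $[L,\lambda L]$ with $\lambda$ fixed, and $\exp(-(c+o(1))\log^2N)$ between two distinct powers of $N$. We give formulas for all the constants and show that the terms involving $\sigma_g$ disappear in this range when sliding windows are used.

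## 1 Introduction

DCCA [1] extends Detrended Fluctuation Analysis (DFA) [2] to pairs of time-series and yields one correlation coefficient for each window size [3]. Two features of the resulting curve are read as evidence of interaction: a large value at some scale, and a constant sign across scales. The null theory for both features concerns a fixed list of scales. However, no list is canonical, and nothing prevents an analyst from computing the whole curve. This paper determines how strong each kind of evidence then becomes by chance.

### 1.1 Review of DCCA and the question

Given $Y_j(1),\dots,Y_j(N)$, $j=1,2$, form the profiles $X_j(t)=\sum_{s\le t}Y_j(s)$. Fix a detrending degree $d\ge1$. For $d+2\le n\le N$, cut the profiles into $K=K_n=\lfloor N/n\rfloor$ consecutive windows $X_j^{(0)},\dots,X_j^{(K-1)}$ of length $n$. Let $Q_n$ subtract the least squares polynomial of degree $d$, and put

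$$F^2_{jj'}(n)=\frac1{Kn}\sum_{p<K}(Q_nX_j^{(p)})^\top Q_nX_{j'}^{(p)},\qquad \rho_{DCCA}(n)=\frac{F^2_{12}(n)}{\sqrt{F^2_{11}(n)F^2_{22}(n)}},$$

with $0/0=0$. We study the normalized coefficients

$$Z(n)=\sqrt{K_n}\,\rho_{DCCA}(n)$$

when $Y_1$ and $Y_2$ are independent, with Hurst exponents $H_1=H$ and $H_2=G$.

#### 1.1.1 Existing distribution theory

Bardet and Kammoun [4] proved a central limit theorem for DFA at finitely many scales. Podobnik et al. [5] obtained critical values for a single DCCA coefficient by simulation. Blythe [6], and later Blythe, Nikulin and Müller [7], based a test on the joint normal limit of $Z(n_1),\dots,Z(n_r)$. In its basic form it rejects when all $r$ coefficients exceed a positive threshold, or all fall below its negative. Prass and Pumi [8] obtained moment formulas and laws of large numbers at a given scale for general trend-stationary processes, allowing overlapping windows. We know of no limit theorem for the maximum or the sign of the whole curve.

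#### 1.1.2 The problem with using every scale

One might expect $Z(n)$ to converge to a continuous stationary Gaussian process in $\log n$. The maximum would then be of order $\sqrt{\log\log N}$, and a constant sign over an octave would have a positive limiting probability. Both predictions are false. A fixed fraction of the variance of $Z(n)$ comes from the positions of the window boundaries, and this part can decorrelate even between $n$ and $n+1$.

#### 1.1.3 Proposed approach

We expand the numerator of $Z(n)$ in harmonics of the window grid, as is customary for periodically correlated sequences. The zeroth harmonic involves the known frequency response of DFA [9]. The other harmonics couple $n$ and $m$ only when $k/n$ is very close to $k'/m$ for small integers $k,k'$, and we count these coincidences.

We then compare $Z$ with a Gaussian field. The comparison follows the smooth-maximum method of Chernozhukov, Chetverikov and Kato [10] and its version for quadratic forms by Koike [11], arranged to give relative errors for small probabilities. The final Gaussian calculations use classical ideas: the splitting of a maximum into a common part and an independent part [12], and the capacity argument for entropic repulsion [13, 14].

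## 2 Results

Throughout, $Y_1$ and $Y_2$ are independent linear processes satisfying Assumption A of the Appendix. This covers fractional Gaussian noises and FARIMA processes with sub-Gaussian innovations, for all $H,G\in(0,1)$. Limits are taken as $N\to\infty$.

### 2.1 The smooth variance and the grid variance

Write $e(x)=e^{2\pi ix}$ and $e_\xi(t)=e(\xi t)$. Let $Q$ project $L^2[0,1]$ onto the orthogonal complement of the polynomials of degree at most $d$. Define

$$\mu(s)=\int_{\mathbb R}|\xi|^{1-2s}\frac{\|Qe_\xi\|^2}{(2\pi\xi)^2}\,d\xi\quad(0<s<2),\qquad a_j(\xi)=\frac{|\xi|^{1/2-H_j}}{\sqrt{\mu(H_j)}}\,\frac{Qe_\xi}{2\pi i\xi}.$$

Put $\phi_k(\xi)=\langle a_1(\xi),a_2(\xi-k)\rangle$ for $k\in\mathbb Z$. The *smooth variance* and the *grid variance* are

$$\sigma_s^2=\int|\phi_0|^2,\qquad \sigma_g^2=\sum_{k\ne0}\int|\phi_k|^2 .$$

Both are finite and positive. Their sum is the variance in the central limit theorem at a single scale.

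Let $U$ be the continuous centred stationary Gaussian process with covariance

$$\Gamma(u)=e^{u/2}\int_{\mathbb R}\phi_0(\xi)\,\phi_0(e^u\xi)\,d\xi .$$

Thus $\Gamma(0)=\sigma_s^2$. We also need

$$\Lambda=\int_{\mathbb R}\Gamma=\frac{\mu\big(\frac{H+G}2+\frac14\big)^2}{2\mu(H)\mu(G)},\qquad \mathcal E(\lambda)=\min_\nu\iint\Gamma(u-v)\,\nu(du)\,\nu(dv),$$

where $\nu$ ranges over probability measures on $[0,\log\lambda]$. Finally, set

$$M(n)=\min(n,N/n).$$

Informally, $Z(n)$ behaves like $U(\log n)$ plus an independent noise of variance $\sigma_g^2$. The noise takes about $M(n)$ independent values in the octave around $n$. Proposition C.2 makes this precise.

### 2.2 The largest coefficient

Theorem C.3 states that

$$\max_{d+2\le n\le N}Z(n)=\sigma_g\sqrt{\log N}+\sigma_s\sqrt{\log\log N}+o_P(1).\tag{1}$$

Moreover, with probability tending to one, every maximizer $\hat n$ satisfies

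$$\big|\log(\hat n/\sqrt N)\big|\le\sqrt{\log N}\,\log\log N .\tag{2}$$

A search for the scale of strongest interaction between independent series therefore returns $N^{1/2+o_P(1)}$, whatever the Hurst exponents are.

### 2.3 All coefficients in a band

Fix $\theta\in(0,1/2)$ and $\lambda>1$, and let $N^\theta\le L\le N^{1-\theta}$. Theorem C.4 gives

$$\min_{L\le n\le\lambda L}Z(n)+\sigma_g\sqrt{2\log M(L)}\ \xrightarrow{d}\ \min_{0\le u\le\log\lambda}U(u)\tag{3}$$

and

$$\Pr\big(Z(n)>0\text{ for all }L\le n\le\lambda L\big)=M(L)^{-\sigma_g^2/\mathcal E(\lambda)+o(1)} .\tag{4}$$

For fixed $0<\theta_1<\theta_2<1$, it also gives

$$\frac{-\log\Pr\big(Z(n)>0\text{ for all }N^{\theta_1}\le n\le N^{\theta_2}\big)}{\log^2N}\ \longrightarrow\ \frac{\sigma_g^2}{\Lambda}\int_{\theta_1}^{\theta_2}\min(t,1-t)\,dt .\tag{5}$$

### 2.4 The test-statistic and the choice of windows

The basic test of [6] rejects only if all the coefficients used have the same sign. It was proposed for a fixed number of scales. By (4), if it is applied to every integer in a band, its size tends to zero for any choice of positive thresholds. Its power against contiguous alternatives then tends to zero too.

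Equation (3) gives the correction when $H$ and $G$ are known. The one-sided test that rejects when the left side of (3) exceeds the upper $\alpha$-quantile of the right side has asymptotic level $\alpha$. Its threshold for $\min Z(n)$ tends to $-\infty$.

Alternatively, one may average over all $N-n+1$ sliding windows, which is known in practice to give smoother plots. Let $\tilde Z(n)$ be $\sqrt{N/n}$ times the resulting coefficient. Proposition C.5 shows that (3) holds for $\tilde Z$ without the centring term, and that

$$\max_{N^\theta\le n\le N^{1-\theta}}\tilde Z(n)=\sigma_s\sqrt{2\log\log N}+o_P(1).\tag{6}$$

The same proposition extends (1)–(5) to the fluctuations of the DFA curve of a Gaussian series.

## 3 Evaluating the constants

Take $H=G=1/2$ and $d=1$. Then $a_j(\xi)=\mu(1/2)^{-1/2}\int_0^1e(\xi s)\,Q1_{[s,1]}\,ds$, and

$$\mathcal K(s,t):=\langle Q1_{[s,1]},Q1_{[t,1]}\rangle=\min(s,t)-st-3s(1-s)t(1-t).$$

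Fourier inversion and Parseval's identity give $\mu(1/2)=\int\mathcal K(s,s)\,ds=1/15$ and $\sigma_s^2+\sigma_g^2=225\iint\mathcal K^2=11/56$. The function $\phi_0/15$ is the Fourier transform of

$$g(x)=\int_0^{y}\mathcal K(s,s+|x|)\,ds=-\frac{y^3}3+\frac{y^4}2-\frac{y^5}{10},\qquad y=(1-|x|)_+ .$$

Hence $\sigma_s^2=225\int g^2$. Since $|x|^{-1/2}$ is its own Fourier transform, $\mu(3/4)=\int|x|^{-1/2}g(x)\,dx=64/1155$. We obtain

$$\sigma_s^2=\frac{125}{924},\qquad\sigma_g^2=\frac{113}{1848},\qquad\Lambda=\frac{2048}{5929}.$$

The grid thus accounts for $113/363\approx31\%$ of the variance. For $N^\theta\le n\le N^{1/2-\theta}$, Proposition B.3 shows that the correlation between $F_{12}^2(n)$ and $F_{12}^2(n+1)$ tends to $250/363$. The constants in (1) are $\sigma_g\approx0.247$ and $\sigma_s\approx0.368$. The exponent in (4) tends to $113/250$ as $\lambda\downarrow1$, and the factor in (5) is $\sigma_g^2/\Lambda=8701/49152$.

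## 4 Conclusion

Under Assumption A, the window grid determines the leading order of the largest DCCA coefficient, its location, and the rarity of a constant sign. The error terms in our proofs decay slowly and we report no simulations, so (1) and (3) should not be used as finite-sample critical values without checking. Over the full range $d+2\le n\le N$, (5) bounds the probability of a constant sign by $\exp(-(\sigma_g^2/(4\Lambda)-o(1))\log^2N)$. We have not proved a matching lower bound for that range.

# Appendices

## A Model assumptions and the limiting process

**Assumption A.** For $j=1,2$, $Y_j(t)=\sum_{i\in\mathbb Z}\alpha_j(t-i)\varepsilon_j(i)$ with real square-summable coefficients. The sequences $\varepsilon_1,\varepsilon_2$ are independent. Each is i.i.d. and sub-Gaussian, with mean zero and variance one. For some $c_j,\gamma>0$ and $H_j\in(0,1)$, the spectral densities satisfy

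$$f_j(x)=c_j|x|^{1-2H_j}\big(1+O(|x|^\gamma)\big)\quad\text{uniformly on }0<|x|\le1/2 .$$

Polynomial trends of degree at most $d$ in the profiles have no effect. Rescaling $Y_j$, we take $c_j=1/\mu(H_j)$. The assumption is preserved when $Y_1$ is replaced by $-Y_1$, so every result for $Z$ also holds for $-Z$.

We use the notation

$$\ell=\log N,\qquad\delta=\ell^{-11},\qquad\mathcal B=[N^\theta,N^{1-\theta}]\cap\mathbb Z,$$

$$h=\tfrac12\min(H,G),\qquad b(\xi)=(1+|\xi|)^{-1/2-h},\qquad B(u)=\sigma_g\sqrt{2\min(u,\ell-u)} .$$

Positive constants $c,C$ may change from line to line. They depend on the model and on $d$, and also on $\theta$ in statements about $\mathcal B$. We take $N$ sufficiently large.

The Hanson–Wright inequality [15] states that, for independent centred uniformly sub-Gaussian coordinates,

$$\Pr\Big(|\varepsilon^\top A\varepsilon-\mathbb E\,\varepsilon^\top A\varepsilon|>C\big(\|A\|_{HS}\sqrt x+\|A\|_{op}\,x\big)\Big)\le2e^{-x}.\tag{7}$$

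It extends by truncation to the infinite matrices of finite rank used below.

Let $P_0,\dots,P_d$ be the orthonormal polynomials on $[0,1]$, and let $\hat P_s(\xi)=\int_0^1P_se_\xi$. For integers $k\ne0$,

$$\langle Qe_\xi,Qe_{\xi-k}\rangle=-\sum_s\hat P_s(\xi)\overline{\hat P_s(\xi-k)} .$$

The integral of this over $\xi$ is $-\int_0^1e(kt)\sum_sP_s(t)^2\,dt$. The polynomial $\sum_sP_s^2$ has degree $2d$ and is not constant, so $\sigma_g>0$.

Next, $\|Qe_\xi\|^2=1-\sum_s|\hat P_s(\xi)|^2$ is analytic, positive for $\xi\ne0$, and $O(\xi^4)$ at zero. Its derivative is $O(\xi^{-2})$ at infinity. Hence $p(v)=e^{v/2}\phi_0(e^v)$ is positive, and $p$ and $p'$ decay exponentially in both directions. Since $\Gamma(u)=2\int p(v)p(v+u)\,dv$, the covariance $\Gamma$ is positive, exponentially decaying and $C^2$, with $\Gamma''(0)<0$. The identity $\int\Gamma=2(\int p)^2$ gives the formula for $\Lambda$.

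Three standard results therefore apply to $U$.

* **(U1)** By the Dudley and Borell–TIS inequalities [16, Ch. 2], the oscillation of $U$ on an interval of length $s\le1$ exceeds $Cs(1+x)$ with probability at most $2e^{-x^2}$.
* **(U2)** By [17, Theorem 8.2.7], which requires a finite positive second spectral moment and $\Gamma(u)\log u\to0$, we have $\max_{[0,T]}U=\sigma_s\sqrt{2\log T}+o_P(1)$ as $T\to\infty$.
* **(U3)** By Ylvisaker's theorem [16, Ch. 1], the minimum of a continuous Gaussian process with positive variance on a compact interval has no atoms. This is used only for the level of the test in Section 2.4.

## B Derivation of the covariance expressions

### B.1 The numerator as a bilinear form

Identify $\mathbb C^n$ with step functions in $L^2[0,1]$. For the input $Y(t)=e(tx)$, the detrended profile in window $p$ is $e(pnx)\,Q_n(e(sx))_{s\le n}/(1-e(-x))$. Accordingly, put

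$$a_{j,n}(\xi)=n^{-H_j-1/2}\sqrt{f_j(\xi/n)}\;\frac{Q_n(e(s\xi/n))_{s\le n}}{1-e(-\xi/n)}\;1_{|\xi|\le n/2}.$$

**Proposition B.1.** *For all $\xi$ and $|z|\le1$,*

$$\|a_{j,n}(\xi)\|+\|a_j(\xi)\|\le Cb(\xi),\qquad\|a_{j,n}(\xi)-a_j(\xi)\|\le Cn^{-c}b(\xi),$$

$$\|a_j(\xi+z)-a_j(\xi)\|\le C|z|^{1/2}b(\xi).$$

*Proof.* Subtracting the linear Taylor polynomial shows that both projected exponentials have norm at most $C\min(1,\xi^2)$. Also $|1-e(-x)|\ge4|x|$ for $|x|\le1/2$. So both $a_{j,n}(\xi)$ and $a_j(\xi)$ have norm at most $C\min(|\xi|^{1/2},|\xi|^{-1/2-2h})$. This proves the first bound. For any fixed $\kappa>0$, it also proves the second bound outside the range $n^{-\kappa}\le|\xi|\le n^\kappa$.

Consider $\xi$ inside that range. The step versions of $1,t,\dots,t^d$ differ from the originals by $O(1/n)$, so the projections onto their spans differ by $O(1/n)$. The step version of $e_\xi$ differs from it by $O(|\xi|/n)$. The scalar factors agree to relative error $O(|\xi/n|^{\min(\gamma,1)})$. Taking $\kappa$ small completes the second bound.

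On $|\xi|\le3$, the function $a_j$ is $\operatorname{sign}(\xi)|\xi|^{3/2-H_j}$ times a smooth function. For $|\xi|\ge1$ we have $\|a_j'(\xi)\|\le Cb(\xi)$. This gives the third bound. ∎

Since $\int b(\xi)^2b(\xi-z)^2d\xi\le C(1+|z|)^{-1-2h}$, it follows that

$$\sum_{|k|>R}\|\phi_k\|^2\le CR^{-2h}\qquad(R\ge1).\tag{8}$$

Let $T_{j,n}$ map a sequence of innovations to the $K$ detrended windows, multiplied by $n^{-H_j}$. After an isometric Fourier transformation $\varepsilon\mapsto\tilde\varepsilon$, its $p$th component is $\int e(p\xi)a_{j,n}(\xi)\tilde\varepsilon(\xi)\,d\xi$. The Bessel and Cauchy–Schwarz inequalities give

$$\|T_{j,n}\varepsilon\|^2\le\int_0^1\Big\|\sum_ka_{j,n}(\xi+k)\tilde\varepsilon(\xi+k)\Big\|^2d\xi\le C\|\varepsilon\|^2 .$$

Also $\|T_{j,n}\|_{HS}^2=Kq_j(n)$, where

$$q_j(n)=n^{-2H_j}\,\mathbb EF_{jj}^2(n)=\int\|a_{j,n}\|^2=1+O(n^{-c}).$$

For $n\ge d+2$ we have $q_j(n)>0$, because the $(d+1)$th difference of $e(sx)$ is nonzero for small $x\neq0$. Thus $\inf_nq_j(n)>0$.

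Define

$$A_n=K^{-1/2}T_{1,n}^*T_{2,n},\qquad S(n)=\varepsilon_1^\top A_n\varepsilon_2,\qquad S_j(n)=K^{-1/2}\big(\|T_{j,n}\varepsilon_j\|^2-Kq_j(n)\big).$$

Then

$$Z(n)=S(n)\prod_{j=1,2}\big(q_j(n)+K^{-1/2}S_j(n)\big)^{-1/2},\tag{9}$$

and the matrices of the three forms $S,S_1,S_2$ satisfy

$$\|\cdot\|_{HS}\le C,\qquad\|\cdot\|_{op}\le CK^{-1/2}.\tag{10}$$

Let $D_K(z)=K^{-1/2}\sum_{p<K}e(pz)$. By Plancherel's theorem, $\mathbb ES(n)S(m)=\langle A_n,A_m\rangle_{HS}=\langle\Phi_n,\Phi_m\rangle_{L^2(\mathbb R^2)}$, where

$$\Phi_n(x,y)=n\,\langle a_{1,n}(nx),a_{2,n}(ny)\rangle\,D_K(n(x-y)).$$

The function $|D_K|^2$ has integral one over each period, so $\int b(\eta)^2|D_K(\xi-\eta)|^2d\eta\le C$ for all $\xi$. Consequently, for $R\ge1$,

$$\|b(\xi)b(\eta)D_K(\xi-\eta)\|\le C,\qquad\|b(\xi)b(\eta)D_K(\xi-\eta)\,1_{\max(|\xi|,|\eta|)>R/2}\|\le CR^{-h}.\tag{11}$$

### B.2 Harmonics of the window grid

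Let $J(z)=\int_0^1e(zt)\,dt$, so that $|J(z)|\le1/(\pi|z|)$. Put

$$\Psi_n^k(x,y)=\sqrt{nN}\,\phi_k(nx)\,J\big(N(x-y-k/n)\big).$$

**Proposition B.2.** *For every integer $R\ge1$,*

$$\Big\|\Phi_n-\sum_{|k|\le R}\Psi_n^k\Big\|\le C\big(n^{-c}+R^{-h}+RK^{-1/3}\big).$$

*Moreover,*

$$\langle\Psi_n^k,\Psi_m^{k'}\rangle=J\big(N(k'/m-k/n)\big)\,\sqrt{nm}\int\phi_k(nx)\overline{\phi_{k'}(mx)}\,dx.\tag{12}$$

*Proof.* Set $\xi=nx$, $z=n(x-y)$ and $\bar K=N/n$. Under the corresponding isometry, $\Phi_n$ and $\Psi_n^k$ become

$$\langle a_{1,n}(\xi),a_{2,n}(\xi-z)\rangle D_K(z)\qquad\text{and}\qquad\phi_k(\xi)\sqrt{\bar K}\,J(\bar K(z-k)).$$

By Proposition B.1 and (11), replacing $a_{j,n}$ by $a_j$ costs $Cn^{-c}$, and discarding $|z|>R+1/2$ costs $CR^{-h}$. On the strip $|z-k|\le1/2$, replace $a_2(\xi-z)$ by $a_2(\xi-k)$. The squared error on each strip is at most

$$C\int_{-1/2}^{1/2}|z|\,|D_K(z)|^2dz\le C\log(2K)/K .$$

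By the periodicity of $D_K$, it remains to show that

$$\big\|D_K1_{[-1/2,1/2]}-\sqrt{\bar K}J(\bar K\,\cdot)\big\|\le CK^{-1/2}.\tag{13}$$

We have $\sqrt KJ(Kz)=D_K(z)J(z)$. On $|z|\le1/2$, $|D_K(z)(J(z)-1)|\le CK^{-1/2}$. The norm of $\sqrt KJ(Kz)$ on $|z|>1/2$ is also at most $CK^{-1/2}$. Finally, $\sqrt sJ(s\,\cdot)$ is the Fourier transform of $s^{-1/2}1_{[0,s]}$, so changing $K$ to $\bar K$ costs $CK^{-1/2}$. This proves (13). The same Fourier representation and Plancherel's theorem in the variable $x-y$ give (12). ∎

Now take $R_0=\lceil\delta^{-1/h}\rceil$. Call $n,m\in\mathcal B$ *resonant* if

$$|k/n-k'/m|\le R_0^2/(\delta N)\quad\text{for some }1\le k,k'\le R_0 .$$

**Proposition B.3.** *There is a real positive semidefinite kernel $v$ on $\mathcal B$ such that, uniformly,*

$$\mathbb ES(n)S(m)=\Gamma(\log(n/m))+v(n,m)+O(\delta).$$

*It satisfies $v(n,n)=\sigma_g^2+O(\delta)$, and $v(n,m)=O(\delta)$ unless $n,m$ are resonant. Resonant pairs satisfy $1/(2R_0)\le m/n\le2R_0$. Each $n$ is resonant with at most $\ell^C(1+n^2/N)$ integers.*

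*Proof.* Put $\Psi_n'=\sum_{0<|k|\le R_0}\Psi_n^k$ and $v(n,m)=\operatorname{Re}\langle\Psi_n',\Psi_m'\rangle$. Proposition B.2 gives $\|\Phi_n-\Psi_n^0-\Psi_n'\|=O(\delta)$ and $\langle\Psi_n^0,\Psi_m^0\rangle=\Gamma(\log(n/m))$.

The factor multiplying $J$ in (12) is bounded. The argument of $J$ has modulus at least $N^\theta$ in three cases: exactly one of $k,k'$ is zero; they have opposite signs; or $n=m$ and $k\ne k'$. Such terms contribute $O(R_0^2N^{-\theta})$ in total. For a non-resonant pair, each of the remaining $2R_0^2$ terms of $v$ is $O(\delta/R_0^2)$. Together with (8), this proves the claims about the covariance.

For a resonant pair, $R_0^2/(\delta N)$ is smaller than both $1/n$ and $1/m$. Thus $k/n$ and $k'/m$ are within a factor of two, which bounds $m/n$. Given $n,k,k'$, the number $1/m$ lies in an interval of length $\ell^C/N$, and $m\le2R_0n$. This gives the count. ∎

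### B.3 Scales with the same number of windows

**Proposition B.4.** *If $n\le m$ and $K_n=K_m=K$, then*

$$\|A_n-A_m\|_{HS}\le C\big(n^{-c}+(K\log(m/n))^c\big).$$

*The same bound holds for the matrices of $S_1$ and $S_2$.*

*Proof.* Assume $n<m$. Let $y=m/n\le2$ and $s=K\log y\le1$, and put $\Xi(\xi,\eta)=\langle a_1(\xi),a_2(\eta)\rangle D_K(\xi-\eta)$. By Proposition B.1 and (11), the norm in question is at most $\|\Xi-\Xi(y\,\cdot)\|+C(n^{-c}+s)$.

Outside $[-R,R]^2$, both functions have norm at most $CR^{-h}$. On this square, dilation changes the bounded factor $\langle a_1,a_2\rangle$ by at most $C(Rs)^{1/2}$. The factor $D_K$ has norm at most $CR$ there. Since $\|D_K'\|_{L^2[0,1]}\le2\pi K$, dilation changes it by at most $CR^2s$ in norm. The total is at most $C(R^{-h}+R^2s^{1/2})$, and we take $R=s^{-1/8}$. For $S_j$, use $a_j$ in both positions. ∎

Divide each interval $(N/(K+1),N/K]$ into $\lceil\ell^{C}\rceil$ *cells* of equal logarithmic length, with $C$ large. By Proposition B.4, if $n,m\ge N^\theta$ lie in one cell, their matrices differ by $O(\delta)$ in Hilbert–Schmidt norm. Counting either integers or values of $K$ shows that

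$$\text{the integers in }[x,2x]\text{ occupy at most }\ell^CM(x)\text{ cells}.\tag{14}$$

## C Theory

**Proposition C.1.** *Let $I\subset\mathcal B$. Let $(W_n)_{n\in I}$ be a centred Gaussian vector whose covariances are uniformly within $O(\delta)$ of those of $(S(n))_{n\in I}$. Then for all $t$,*

$$\Pr(\max_IZ\le t)\le(1+C/\ell)\Pr(\max_IW\le t+3/\ell)+e^{-c\ell^4}.$$

*The same holds with $Z$ and $W$ exchanged.*

*Proof.* Put $\beta=\ell^5$ and

$$\chi(x)=\Big(1+\sum_{n\in I}e^{\beta(x_n-t)}\Big)^{-1}.$$

The weights $e^{\beta(x_n-t)}\chi(x)$ sum to at most one. Hence, for $k\le3$, the absolute values of all $k$th partial derivatives of $\chi$ sum to at most $C\beta^k\chi$. Also $\chi(x+y)\le e^{\beta\|y\|_\infty}\chi(x)$. We first prove that, with $\omega=e^{-c\ell^4}$ and uniformly in $t$,

$$\big|\log(\mathbb E\chi(S)+\omega)-\log(\mathbb E\chi(W)+\omega)\big|\le C/\ell.\tag{15}$$

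By truncation and passage to the limit, we may assume that only finitely many innovations occur.

*Part I: Gaussian innovations suffice.* Let $r_i$ be the maximum over $n\in I$ of the Euclidean norm of row $i$ of $A_n$. By (10), $r_i\le CN^{-\theta/2}$. We claim that $\sum_ir_i^2\le C\ell$.

Let $\mathrm{RSS}_i(V)$ be the residual sum of squares, on an interval $V$, of the profile generated by a unit innovation $\varepsilon_1(i)$. It increases with $V$, and $\sum_i\mathrm{RSS}_i(V)=|V|^{2H+1}q_1(|V|)$. Since $T_{2,n}$ is bounded, the squared norm of row $i$ is at most

$$CN^{-1}n^{-2H}\sum_{\text{windows }V}\mathrm{RSS}_i(V).$$

For $2^{s-1}<n\le2^s$, each window lies in an interval $(p2^s,(p+2)2^s]$ with $0\le p\le N2^{-s}$. Each such interval contains at most four windows. This gives a bound common to all these $n$, whose sum over $i$ is $O(1)$. Summing over $s$ proves the claim. Columns are treated in the same way.

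Replace the innovations by standard normal variables one at a time. At a given step the vector is $S^0+\varepsilon D$, and $\varepsilon$ is replaced by $\varepsilon'$, both independent of $(S^0,D)$. Each coordinate of $D$ is a linear form in the innovations of the other series, with coefficient norm at most $r_i$. The second-order Taylor expansions of $\chi$ at $S^0$ have equal expectations.

Outside an event of probability $e^{-c\ell^4}$, we have $|\varepsilon|,|\varepsilon'|\le\ell^2$ and $\|D\|_\infty\le\ell^2r_i$. Since $\beta\ell^4r_i\le1$, both Taylor remainders are then at most

$$\ell^Cr_i^3\min\{\chi(S^0+\varepsilon D),\chi(S^0+\varepsilon'D)\}.$$

By Cauchy–Schwarz, the exceptional event contributes at most $r_i^3\omega$, after decreasing the constant in $\omega$. Thus this step changes $\log(\mathbb E\chi+\omega)$ by at most $\ell^Cr_i^3$. The total change is $O(\ell^CN^{-\theta/2})$.

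*Part II: interpolation.* We may now write $S(n)=\zeta^\top\bar A_n\zeta-\operatorname{tr}\bar A_n$. Here $\zeta$ is standard normal and independent of $W$, and $\bar A_n$ is symmetric and satisfies (10). Put $\tau_{nm}=2\zeta^\top\bar A_n\bar A_m\zeta$, whose mean is $\mathbb ES(n)S(m)$. Gaussian integration by parts gives $\mathbb E[S(n)\psi(S)]=\sum_m\mathbb E[\tau_{nm}\partial_m\psi(S)]$ for bounded smooth $\psi$ with bounded gradient. So $\varphi(s)=\mathbb E\chi(\sqrt s\,S+\sqrt{1-s}\,W)$ satisfies

$$\varphi'(s)=\frac12\sum_{n,m}\mathbb E\big[(\tau_{nm}-\mathbb EW_nW_m)\,\partial_{nm}\chi\big].$$

Since $\|\bar A_n\bar A_m\|_{HS}\le CN^{-\theta/2}$, inequality (7) shows that $\Delta=\max_{n,m}|\tau_{nm}-\mathbb E\tau_{nm}|$ satisfies $\mathbb E[\Delta1_{\Delta>\delta}]\le\exp(-N^c)$. Therefore $|\varphi'|\le C\beta^2\delta(\varphi+\omega)$. As $\beta^2\delta=1/\ell$, this proves (15).

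*Part III: removing the smoothing.* If $\max x_n\le t-1/\ell$, then $\chi(x)\ge(1+Ne^{-\ell^4})^{-1}$. If $\max x_n\ge t+1/\ell$, then $\chi(x)\le e^{-\ell^4}$. So (15) gives both inequalities for $S$, with shift $2/\ell$.

By (7) and (10), outside an event of probability $e^{-c\ell^4}$, the forms $S,S_1,S_2$ are bounded by $C\ell^2$ throughout $\mathcal B$. Then (9) gives $|Z-S|\le N^{-c}$ throughout $\mathcal B$. ∎

**Proposition C.2.** *Let $\mathcal I\subset[\theta\ell,(1-\theta)\ell]$ be a closed interval of length at least $1/\ell$. Put*

$$Z^*=\max_{\log n\in\mathcal I}Z(n),\qquad U^*=\max_{u\in\mathcal I}\,\big(U(u)+B(u)\big).$$

*Uniformly in $\mathcal I$ and $t$,*

$$\Pr(Z^*\le t)\le(1+o(1))\Pr(U^*\le t+C\ell^{-1/4})+e^{-\ell^3}.$$

*The same holds with $Z^*$ and $U^*$ exchanged.*

*Proof.* The two inequalities use different Gaussian vectors in Proposition C.1.

*Part I: one scale from each cell.* Let $I=\{n:\log n\in\mathcal I\}$. Choose a representative in $I$ from each cell meeting $I$, and let $n^\circ$ be the representative of the cell of $n$. Let $V$ be centred Gaussian with covariance $v$, independent of $U$. By Propositions B.3 and B.4, we may use $W_n=U(\log n^\circ)+V(n^\circ)$.

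The Gaussian tail bound gives

$$\Pr\big(V(n)>B(\log n)+\ell^{-1/4}\big)\le CM(n)^{-1}e^{-c\ell^{1/4}}.$$

By (14), the sum of these probabilities over the representatives is $o(1)$. By independence,

$$\Pr(\max W\le t+\ell^{-1/4})\ge(1-o(1))\Pr(U^*\le t).$$

Proposition C.1 now gives the inequality with $U^*$ on the left.

*Part II: many non-resonant scales.* Divide $\mathcal I$ into at most $\ell^4$ blocks, with lengths between $\ell^{-3}$ and $2\ell^{-3}$. The block starting at $\log x$ corresponds to at least $x\ell^{-3}/2$ integers. We claim that, for $C_0$ large, one can select $\lfloor M(x)\ell^{-C_0}\rfloor$ of them from every block so that no two distinct selected integers are resonant.

Select them one at a time. While filling the block at $\log x$, only earlier selections within a factor $4R_0$ of $x$ can interfere. There are at most $\ell^{C-C_0}M(x)$ of these, with $C$ independent of $C_0$. By Proposition B.3 they exclude at most

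$$\ell^{C-C_0}M(x)(1+x^2/N)\le2\ell^{C-C_0}x$$

integers, themselves included. For large $C_0$ this is less than $x\ell^{-3}/2$, which proves the claim.

On the selected set, Proposition B.3 allows us to use $W_n=U(\log n)+\sigma_g\zeta_n$, where the $\zeta_n$ are i.i.d. standard normal and independent of $U$. In the block at $\log x$,

$$\Pr\big(\sigma_g\zeta_n>B(\log x)-\ell^{-1/4}\big)\ge M(x)^{-1}e^{c\ell^{1/4}}.$$

So the probability that no selected integer in the block exceeds this level is at most $\exp(-\ell^{-C}e^{c\ell^{1/4}})$. By (U1), outside an event of probability $e^{-c\ell^4}$, the function $U+B$ oscillates by at most $C/\ell$ on every block. Hence

$$\Pr(\max W<U^*-2\ell^{-1/4})\le e^{-c\ell^4}.$$

Since $Z^*$ is at least the maximum of $Z$ over the selected set, Proposition C.1 gives the inequality with $Z^*$ on the left. ∎

**Theorem C.3.** *Under Assumption A, with $d\ge1$ and non-overlapping windows, (1) and (2) hold.*

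*Proof. Part I: the smallest and largest scales.* We show that, with probability tending to one,

$$\max_{n\notin\mathcal B}|Z(n)|\le C\sqrt{\theta\ell},\qquad\text{with }C\text{ independent of }\theta.\tag{16}$$

For $n<N^\theta$, apply (7) and (10) with $x=2\theta\ell$. A union bound gives $|S|,|S_1|,|S_2|\le C\sqrt{\theta\ell}$ for all such $n$. Then (9) gives the bound on $Z$.

For $n>N^{1-\theta}$, apply (7) to one representative of each cell, with $x=2\log K+C\log\ell$. There are only polylogarithmically many cells for each $K$, so for large $C$ the failure probabilities sum to $o(1)$. Next apply (7), with $x=2\ell$, to the difference between each form and that of its representative. These differences are all $O(\delta\ell)$ with probability tending to one. Thus, simultaneously for all these $n$,

$$|S(n)|,\ |S_1(n)|,\ |S_2(n)|\le C\big(\sqrt{\log K}+\log\ell\big).$$

If $K\ge\sqrt\ell$, the denominators in (9) are bounded away from zero, and $\log K\le\theta\ell$. If $K<\sqrt\ell$, then $|\rho_{DCCA}|\le1$ gives $|Z|\le\ell^{1/4}$. This proves (16). We fix $\theta$ so small that $C\sqrt\theta<\sigma_g/2$.

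*Part II: the remaining scales.* Write $u=\ell/2+y$. Then $B(u)=\sigma_g\sqrt{\ell-2|y|}$, so

$$\sigma_g|y|/\sqrt\ell\ \le\ \sigma_g\sqrt\ell-B(u)\ \le\ 2\sigma_g|y|/\sqrt\ell .$$

By (U2), the maximum of $U$ is $\sigma_s\sqrt{\log\ell}+o_P(1)$ both on $|y|\le\sqrt\ell/\log\ell$ and on $|y|\le\sqrt\ell\log\ell$. On the smaller interval, $B=\sigma_g\sqrt\ell+o(1)$. Hence

$$\max_{|y|\le\sqrt\ell\log\ell}(U+B)=\sigma_g\sqrt\ell+\sigma_s\sqrt{\log\ell}+o_P(1).$$

On the two remaining parts of $[\theta\ell,(1-\theta)\ell]$,

$$\max(U+B)\le\sigma_g\sqrt\ell-\sigma_g\log\ell+O_P(\sqrt{\log\ell}).$$

Apply Proposition C.2 to each of the three intervals. Together with (16), this proves (1) and (2). ∎

**Theorem C.4.** *Suppose Assumption A holds, with $d\ge1$ and non-overlapping windows. Then (3) and (4) hold for fixed $\lambda>1$ and $\theta\in(0,1/2)$ when $N^\theta\le L\le N^{1-\theta}$. Equation (5) holds for fixed $0<\theta_1<\theta_2<1$.*

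*Proof.* Decreasing $\theta$ if necessary, we may assume that all the scales concerned lie in $\mathcal B$. Let $\mathcal I$ be the corresponding interval of logarithms. We apply Proposition C.2 to $-Z$ and use the symmetry of $U$.

On $[\log L,\log\lambda L]$, the function $B$ varies by $O(\ell^{-1/2})$. Stationarity therefore gives (3).

For (4) and (5), the event that $Z>0$ throughout lies between the events $\{\min Z\ge\ell^{-1/4}\}$ and $\{\min Z\ge0\}$. The error $e^{-\ell^3}$ is negligible at the asserted rates. It is therefore enough to prove these rates for

$$\Pi=\Pr\big(U(u)\ge B(u)+s_N\text{ for all }u\in\mathcal I\big),$$

where $s_N$ is any sequence tending to zero.

*Part I: proof of (4).* A minimizer $\nu$ for $\mathcal E=\mathcal E(\lambda)$ exists by weak compactness, and $\mathcal E>0$ because $\Gamma>0$. Perturbing $\nu$ towards a point mass shows that $\Gamma*\nu\ge\mathcal E$ on $[0,\log\lambda]$.

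Let $\zeta=\int U\,d\nu$, which has variance $\mathcal E$. Then $U=\zeta\,(\Gamma*\nu)/\mathcal E+U^\perp$, where $U^\perp$ is continuous and independent of $\zeta$. For a large constant $C$ and all $t>0$,

$$\tfrac12\Pr(\zeta\ge t+C)\le\Pr\Big(\min_{[0,\log\lambda]}U\ge t\Big)\le\Pr(\zeta\ge t).$$

Taking $t=B(\log L)+o(1)$ gives $-\log\Pi\sim B(\log L)^2/(2\mathcal E)$, which is (4).

*Part II: proof of (5).* Here $\mathcal I=[\theta_1\ell,\theta_2\ell]$. Put

$$\Omega=\int_{\mathcal I}B^2=2\sigma_g^2\ell^2\int_{\theta_1}^{\theta_2}\min(t,1-t)\,dt .$$

On the event defining $\Pi$, we have $\int_{\mathcal I}BU\ge(1-o(1))\Omega$. Since $\Gamma>0$, Young's inequality bounds the variance of this integral by $\Lambda\Omega$. Thus

$$\Pi\le\exp\big(-(1-o(1))\,\Omega/(2\Lambda)\big).$$

For the lower bound, extend $\mathcal I$ by $\sqrt\ell$ at each end, and let $\zeta$ be the integral of $BU$ over the extended interval. There $B$ is of order $\sqrt\ell$ and has Lipschitz constant $O(\ell^{-1/2})$. The exponential decay of $\Gamma$ gives, uniformly for $u\in\mathcal I$,

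$$\operatorname{Cov}(U(u),\zeta)\sim\Lambda B(u),\qquad\operatorname{Var}\zeta\sim\Lambda\Omega .$$

Hence $U(u)=(1+o(1))B(u)\zeta/\Omega+U^\perp(u)$ on $\mathcal I$, with $U^\perp$ independent of $\zeta$. By (U2) and $\zeta=O_P(\ell)$, we have $\max_{\mathcal I}|U^\perp|=o_P(\sqrt\ell)$.

Fix $\kappa>0$. For large $N$, the event defining $\Pi$ occurs whenever $\zeta\ge(1+2\kappa)\Omega$ and $\max_{\mathcal I}|U^\perp|\le\kappa\min_{\mathcal I}B$. By independence,

$$\Pi\ge\exp\big(-((1+2\kappa)^2+o(1))\,\Omega/(2\Lambda)\big).$$

Letting $\kappa\to0$ proves (5). ∎

**Proposition C.5.** *Suppose Assumption A holds and $d\ge1$.*

1. *For sliding windows, Proposition C.2 holds for $\tilde Z$ with $B$ replaced by zero. In particular, (6) holds, and (3) holds without its centring term.*
2. *If $Y_1$ has Gaussian innovations, then (1)–(5) hold, with $G=H$, when $Z(n)$ is replaced by $\sqrt{K/2}\,\big(F_{11}^2(n)/\mathbb EF_{11}^2(n)-1\big)$.*

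*Proof.* For the first claim, put $N'=N-n+1$ and $\bar K=N/n$. Group the windows by their starting point modulo $n$. Each sliding form is then a bounded multiple of an average of forms $K^{-1/2}T^*T'$, each built from at most $K$ consecutive non-overlapping windows. By convexity, (10) and the row and column bounds in Proposition C.1 remain valid on $\mathcal B$. That proposition therefore applies to $\tilde Z$.

In the variables $(\xi,z)$ of Proposition B.2, the kernel of the numerator is $\langle a_{1,n}(\xi),a_{2,n}(\xi-z)\rangle\tilde D(z)$, where

$$\tilde D(z)=\sqrt{N/N'}\;n^{-1/2}D_{N'}(z/n).$$

The first factor vanishes for $|z|>n$, and its squared $L^2(d\xi)$ norm is at most $C(1+|z|)^{-1-2h}$. The integral of $|\tilde D|^2$ over a period is bounded. Hence discarding $|z|>n/2$ costs $Cn^{-1/2}$.

The proof of (13), rescaled, gives $\|\tilde D1_{|z|\le n/2}-\sqrt{\bar K}J(\bar K\,\cdot)\|\le CK^{-1/2}$. After this substitution, replacing $a_{j,n}$ by $a_j$ costs $Cn^{-c}$. Replacing $a_2(\xi-z)$ by $a_2(\xi)$ then has squared cost at most

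$$C\int\min(|z|,1)\,\bar K|J(\bar Kz)|^2dz\le C\log(2K)/K .$$

So the kernel is within $N^{-c}$ of $\Psi_n^0$ on $\mathcal B$. Apply Proposition C.1 with $W_n=U(\log n)$, and use (U1) to pass from the points $\log n$ to the whole interval. Equation (6) follows from (U2).

For the second claim, the statistic equals $S_1(n)/(\sqrt2\,q_1(n))$. With Gaussian innovations, the covariance of $\pm S_1/\sqrt2$ is $\langle\Phi_n,\Phi_m\rangle$ with $f_2=f_1$. Part I of the proof of Proposition C.1 is not needed, and Parts II and III apply to these centred quadratic forms. The proof of (16) already bounds $S_1$ outside $\mathcal B$. The remaining arguments use only these facts. ∎
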